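# Two-Stage Estimation in Granger Mediation Analysis: Short Proofs with a Correction to the Convergence Rate

Claude

*Autonomous unpublished manuscript*

SUMMARY: Granger mediation analysis adjusts for unmeasured confounding by estimating an error correlation $\delta$ from $N$ participants, each observed at $T$ or more time points. The main theorem of Zhao and Luo (2017) asserts that the two-stage estimator of $\delta$ is asymptotically the unique maximizer of a profile likelihood and is $\sqrt{NT}$-consistent. We show that this rate is false, so the theorem cannot be proved as stated, and we give a short, self-contained proof of a corrected version. When $N\ge6$ and the first-level data have full rank, the maximizer is almost surely unique. The estimation error is $\mathcal O_p(N^{-1/2}+T^{-1})$ if the treatments are i.i.d. with finite variance, the error processes and variance ratios obey uniform bounds, and $\log N=o(T)$. An unrestricted random-effects covariance also requires heterogeneous variance ratios. Under these conditions the rate is optimal when $N=\mathcal O(T^2)$. When also $N=\mathcal O(T)$, the $\sqrt{NT}$ rate does hold for a different target, the estimator that infinitely long series would give.

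KEY WORDS: Profile likelihood; Random coefficients; Unmeasured confounding; Vector autoregression.

## 1. Introduction

Unmeasured confounding between a mediator and an outcome is a central obstacle in mediation analysis. In a linear model it appears as a correlation $\delta$ between two errors, which is usually treated as a sensitivity parameter (Imai et al., 2010). Zhao and Luo (2014) proposed estimating $\delta$ by pooling participants whose coefficients are drawn from a common distribution. Zhao and Luo (2017), hereafter ZL, carried this proposal over to time series under the name Granger mediation analysis.

Our subject is the main result of ZL, their Theorem 3. Let $\boldsymbol\Lambda$ be the covariance matrix of the participant-level coefficients. Let $\kappa_i$ be the ratio of the outcome and mediator innovation standard deviations of participant $i$, and let $\bar\kappa$ and $\varrho^2$ be the empirical mean and variance of these ratios. The theorem makes two assertions.

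- (a) For known $\boldsymbol\Lambda$, the two-stage estimator asymptotically maximizes the second-level profile likelihood and is $\sqrt{NT}$-consistent.
- (b) For unknown $\boldsymbol\Lambda$, the maximizer is asymptotically unique and is $\sqrt{NT}$-consistent, provided $\bar\kappa^2/\varrho^2=\mathcal O_p(1/\sqrt{NT})$.

The proof computes the first-level estimators by successive profiling, reaches a cubic likelihood equation, and refers to Zhao and Luo (2014) for the rest. That paper states the proviso for the reciprocal ratio $\varrho^2/\bar\kappa^2$, so we consider both forms. Our comments concern the arXiv versions of the two papers.

**The rate is false in (a), and in (b) under either proviso.** No estimator attains it at all values of $\delta$ (Theorem 3 below). We therefore prove a corrected statement. Maximization and uniqueness hold in finite samples with no proviso, for $N\ge6$ and full-rank data (Theorem 1). Consistency and the corrected rate hold under uniformity and growth conditions that ZL do not state (Theorem 2). Some addition is unavoidable, because the original hypotheses do not even imply consistency.

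The proofs rest on two facts. The first-level estimation errors have an exact expression through one vector that is independent of the random coefficients. The second-level criterion is a polynomial of degree at most four. One argument then covers known and unknown $\boldsymbol\Lambda$, with no Fisher information matrix, no time-series central limit theorem and no analysis of the roots of the cubic.

Several ingredients come from earlier work. The bias correction in Lemma 1 and the substitution $\tau=\delta/\sqrt{1-\delta^2}$ are in ZL; see also Imai et al. (2010). Related identification strategies use heteroskedasticity (Klein and Vella, 2010) or variation of effects across sites (Reardon and Raudenbush, 2013). The three error orders $N^{-1/2}$, $(NT)^{-1/2}$ and $T^{-1}$ are familiar for random-coefficient panels, where Fernández-Val and Lee (2013) treat comparable $N$ and $T$ under stronger moment conditions. Bounding a Gram matrix from below by blocks follows the spirit of Simchowitz et al. (2018), and the use of sign symmetry to remove bias goes back at least to Kakwani (1967). Our lower bound is Le Cam's two-point method (Tsybakov, 2009, Chapter 2), with the classical device of integrating over the parameter (Bahadur, 1964).

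Section 2 describes the model and states the results. Section 3 gives the counterexamples, and Section 4 discusses scope. All proofs are in Section A.

## 2. Model

### 2.1 *A two-level mediation model for time series*

For participant $i=1,\dots,N$ and time $t=1,\dots,T_i$, the treatment, mediator and outcome satisfy

$$M_{it}=Z_{it}A_i+E_{1it},\qquad R_{it}=Z_{it}C_i+M_{it}B_i+E_{2it}.\tag{1}$$

The errors form a stationary Gaussian autoregression of order $p$ whose companion matrix has spectral radius below one. Its innovations have standard deviations $\sigma_{i1},\sigma_{i2}>0$ and a common correlation $\delta\in(-1,1)$. Put $\kappa_i=\sigma_{i2}/\sigma_{i1}$ and $T=\min_iT_i$. At the second level,

$$b_i=(A_i,B_i,C_i)^\top\sim\mathcal N(b,\boldsymbol\Lambda),\qquad\boldsymbol\Lambda\succ0.\tag{2}$$

The $Z_{it}$ are i.i.d. with positive, finite variance. The treatments, the $N$ error processes and the $b_i$ are mutually independent. This is the statistical model specified by assumptions (A1)–(A6) of ZL, with randomization read as in their Section A.4.

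We distinguish three cases: $\boldsymbol\Lambda$ is known **(K)**, unknown and diagonal **(D)**, or unknown and unrestricted **(U)**. The cubic equation of ZL belongs to (D), while their Section A.9 uses (U).

Set

$$\tau=\delta/\sqrt{1-\delta^2},\qquad s_i=\kappa_i\sqrt{1-\delta^2},$$

and define standardized errors by $E_{1it}=\sigma_{i1}U_{it}$ and $E_{2it}=\sigma_{i1}s_i(\tau U_{it}+V_{it})$. Then $(U_{it},V_{it})$ is a stationary autoregression with $\mathcal N(0,\mathbf I_2)$ innovations $(u_{it},v_{it})$, and (1) becomes

$$\begin{aligned}M_{it}&=Z_{it}A_i+\sigma_{i1}U_{it},\\R_{it}&=Z_{it}(C_i-\tau s_iA_i)+M_{it}(B_i+\tau s_i)+\sigma_{i1}s_iV_{it}.\end{aligned}\tag{3}$$

We also write (2) in regression form,

$$(B_i,C_i)^\top=\mu+\gamma A_i+\eta_i,\qquad\eta_i\sim\mathcal N(0,\boldsymbol\Psi)\text{ independent of }A_i.\tag{4}$$

### 2.2 *Assumptions for the asymptotic theory*

The quantities $\delta,b,\boldsymbol\Lambda,p$ and the treatment distribution are fixed, while the participants' error parameters may depend on $N$. The letters $c$ and $K$ denote positive constants, free of $i$, $N$ and $T$, whose values may change. Only Lemma 3 and Theorem 2 use the following conditions.

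(R1) For every $i$, $\mathbb E(U_{it}^2+V_{it}^2)\le K$, and the covariance matrix of $(U_{it},V_{it})_{t\le T_i}$ is at least $c\mathbf I$.

(R2) $\max_i\sigma_{i1}\le K$ and $c\le N^{-1}\sum_i\kappa_i^2\le K$.

(R3) $N,T\to\infty$ and $\log N=o(T)$.

(R4) In case (U) only, $\bar\kappa=\mathcal O(\varrho)$.

For each single participant, (R1) follows from the model, because the spectral density is continuous and positive definite. The condition only asks for common constants. Both (R1) and (R2) hold if the autoregressive coefficients and $(\sigma_{i1},\sigma_{i2})$ range over a compact subset of the parameter space.

### 2.3 *Method*

Drop the index $i$ for the moment, and let $n=T_i-p$. Let $\boldsymbol M,\boldsymbol R,\boldsymbol U,\boldsymbol V\in\mathbb R^n$ collect the values at times $t>p$. The rows of $\boldsymbol X$ consist of $Z_t$ followed by $p$ lags of $(Z,M,R)$. We say that the data have *full rank* if $(\boldsymbol X,\boldsymbol M,\boldsymbol R)$ has full column rank for every participant.

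Given a trial correlation $\delta'$, the first stage maximizes the Gaussian conditional likelihood of

$$\boldsymbol M=\boldsymbol X\boldsymbol\theta_1+\boldsymbol\epsilon_1,\qquad\boldsymbol R=\boldsymbol MB+\boldsymbol X\boldsymbol\theta_2+\boldsymbol\epsilon_2$$

over $(\boldsymbol\theta_1,\boldsymbol\theta_2,B,\sigma_1,\sigma_2)$. The first entries of $\boldsymbol\theta_1$ and $\boldsymbol\theta_2$ are $A$ and $C$. The second stage fits (2) to the $N$ estimated triples by maximum likelihood, and the resulting maximum is the *profile likelihood* of $\delta'$. The two-stage estimator $\hat\delta$ maximizes the sum of the log-likelihoods of the two stages.

Let $\hat A$ be the least squares coefficient of $Z_t$ in the regression of $\boldsymbol M$ on $\boldsymbol X$. Let $\tilde B$ and $\tilde C$ be those of $M_t$ and $Z_t$ in the regression of $\boldsymbol R$ on $(\boldsymbol M,\boldsymbol X)$. Let $\hat s$ be the residual norm of the second regression divided by that of the first.

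To describe their errors, let $\boldsymbol W$ be $\boldsymbol X$ with lags of $(U,V)$ in place of lags of $(M,R)$. Write $\boldsymbol P$ for the projection onto its column space, and $\pi(\boldsymbol y)$ for the coefficient of $Z_t$ in the regression of $\boldsymbol y$ on $\boldsymbol W$. Define

$$\boldsymbol G=n^{-1}(\boldsymbol U,\boldsymbol V)^\top(\mathbf I-\boldsymbol P)(\boldsymbol U,\boldsymbol V),\qquad\zeta=\big(\pi(\boldsymbol U),\pi(\boldsymbol V),\boldsymbol G-\mathbf I_2\big).$$

The vector $\zeta$ depends only on $(Z,U,V)$, so it is independent of $(A,B,C)$.

LEMMA 1: *For full-rank data, the first-stage maximum does not depend on $\delta'$. With $\tau'=\delta'/\sqrt{1-\delta'^2}$, the estimate of $(A,B,C)$ is $(\hat A,\ \tilde B-\tau'\hat s,\ \tilde C+\tau'\hat s\hat A)$. Moreover, with $g=G_{12}/G_{11}$,*

$$\begin{aligned}\hat A&=A+\sigma_1\pi(\boldsymbol U),&\tilde B&=B+\tau s+sg,\\ \hat s&=s\sqrt{\det\boldsymbol G}/G_{11},&\tilde C&=C-\tau sA+\sigma_1s\,\pi(\boldsymbol V)-sg\hat A.\end{aligned}\tag{5}$$

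Now restore the index $i$. Let $\boldsymbol e$ and $\boldsymbol x$ be the $N\times2$ matrices with rows

$$e_i^\top=(\tilde B_i-\tau\hat s_i,\ \tilde C_i+\tau\hat s_i\hat A_i)-(\mu+\gamma\hat A_i)^\top,\qquad x_i^\top=\hat s_i(1,-\hat A_i).$$

Let $\boldsymbol Q$ project onto the orthogonal complement of $\mathbf 1\in\mathbb R^N$ in cases (K) and (D), and of $\mathbf 1$ and $\hat{\boldsymbol A}=(\hat A_i)_i$ in case (U). Put

$$\boldsymbol S(h)=N^{-1}(\boldsymbol e-h\boldsymbol x)^\top\boldsymbol Q(\boldsymbol e-h\boldsymbol x)=\boldsymbol S_0-h\boldsymbol S_1+h^2\boldsymbol S_2,$$

and let $f(h)=F(\boldsymbol S(h))$, where

$$F(\boldsymbol S)=\begin{cases}\operatorname{tr}(\boldsymbol\Psi^{-1}\boldsymbol S)&\text{in case (K)},\\S_{11}S_{22}/\det\boldsymbol\Psi&\text{in case (D)},\\ \det\boldsymbol S/\det\boldsymbol\Psi&\text{in case (U)}.\end{cases}$$

LEMMA 2: *Suppose the data have full rank, $\hat{\boldsymbol A}$ is nonconstant and $\boldsymbol S(h)\succ0$ for all $h$. Then the profile likelihood at $\tau'=\tau+h$ is a strictly decreasing function of $f(h)$.*

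The maximization and uniqueness assertions of ZL thus become statements about a polynomial of degree at most four.

THEOREM 1: *Let $N\ge6$. In each of the cases (K), (D) and (U), almost surely on the event that the data have full rank, the profile likelihood has exactly one maximizer in $(-1,1)$, and this maximizer is $\hat\delta$.*

### 2.4 *Convergence rates*

The upper bounds use the time-series structure only through the next lemma. Norms are Euclidean for vectors and Frobenius for matrices.

LEMMA 3: *Assume (R1) and let $T$ be sufficiently large. For each $i$ there is an event $\mathcal G_i$, determined by that participant's $(Z,U,V)$, with $\mathbb P(\mathcal G_i^c)\le K\exp(-cT)$. On this event the participant's data have full rank, $\|\zeta_i\|\le K$ and $\boldsymbol G_i\succeq c\mathbf I_2$. Furthermore,*

$$\|\mathbb E(\zeta_i1_{\mathcal G_i})\|+\mathbb E(\|\zeta_i\|^21_{\mathcal G_i})\le K/T.$$

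A superscript $\circ$ marks a quantity computed from (5) with every $\zeta_i$ set to zero. Thus $\delta^\circ$ is the two-stage estimator in the absence of first-level estimation error, as with infinitely long series. Define

$$\mathcal I=\operatorname{tr}(\boldsymbol\Psi^{-1}\boldsymbol S_2^\circ),\qquad r=\frac{\max_i\kappa_i}{\sqrt{NT}}+\frac1T.$$

Under (R2), $r=\mathcal O(T^{-1/2})$.

THEOREM 2: *Assume (R1)–(R4). In each of the three cases, $\hat\delta$ and $\delta^\circ$ exist and are unique with probability tending to one. Both $\mathcal I$ and $1/\mathcal I$ are $\mathcal O_p(1)$, and*

$$\hat\delta-\delta^\circ=\mathcal O_p(r),\qquad\sqrt{N\mathcal I}\,(\delta^\circ-\delta)\xrightarrow{\mathcal D}\mathcal N\big(0,(1-\delta^2)^3\big).\tag{6}$$

*In particular, $\hat\delta$ is consistent. If also $\max_i\kappa_i=\mathcal O(1)$, then*

*(a) $\hat\delta-\delta=\mathcal O_p(N^{-1/2}+T^{-1})$;*

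*(b) when $N=o(T^2)$, the normal limit in (6) holds with $\hat\delta$ in place of $\delta^\circ$;*

*(c) when $N=\mathcal O(T)$, $\hat\delta-\delta^\circ=\mathcal O_p(1/\sqrt{NT})$.*

### 2.5 *Limits of inference*

Fix $b$, $\boldsymbol\Lambda$ and the treatment distribution. For each $N$, fix the $T_i$, $\sigma_{i1}$, $s_i$ and the laws of the processes $(U_{it},V_{it})$. As $\tau$ varies, (3) defines a family $\mathbb P_\tau$ within the model of Section 2.1, with

$$\delta=\delta(\tau)=\tau/\sqrt{1+\tau^2},\qquad\kappa_i=s_i\sqrt{1+\tau^2}.$$

The ratio $\varrho^2/\bar\kappa^2$ is the same for all members of the family.

THEOREM 3: *Let $d_N=\min\{1,(\sum_is_i^2)^{-1/2}\}$. There is $c_0>0$, depending only on $b$ and $\boldsymbol\Lambda$, with the following property. For every sequence of estimators $\check\delta_N$, even one that uses all the fixed quantities, there is a fixed $\tau\in[0,2]$ such that*

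$$\limsup_{N\to\infty}\mathbb P_\tau\big(|\check\delta_N-\delta(\tau)|\ge c_0d_N\big)\ge1/8.$$

The bound does not involve the $T_i$. Under (R2), $d_N$ has order $N^{-1/2}$, so the rate in Theorem 2(a) is optimal when $N=\mathcal O(T^2)$.

## 3. Examples

### 3.1 *Counterexamples to the stated theorem*

Take Bernoulli$(1/2)$ treatments, white-noise errors, $\sigma_{i1}=1$, $\boldsymbol\Lambda=\mathbf I_3$ and $T_i=N$. Read as structural equations, this model satisfies (A1)–(A6) and the stationarity and moment conditions of ZL. Their theorem claims an error of order $1/\sqrt{NT}=1/N$. Theorem 3 gives the following conclusions for any estimator, at some fixed $\delta$.

| Choice of $s_i$ | Proviso satisfied | Conclusion |
|---|---|---|
| $s_i=1$ | $\varrho^2/\bar\kappa^2=0$ (2014 form) | The error is not $o_p(N^{-1/2})$. |
| $s_1=\sqrt N$, $s_i=1/N$ for $i>1$ | $\bar\kappa^2/\varrho^2\sim1/\sqrt{NT}$ (2017 form) | The error is not $o_p(N^{-1/2})$. |
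| $s_i=2^{-i}$ | $\bar\kappa^2/\varrho^2\sim3/\sqrt{NT}$ (2017 form) | The estimator is inconsistent. |

Each row refutes assertion (a), and also assertion (b) under the proviso shown. The last row shows that the lower bound in (R2) cannot simply be deleted.

Nor can (R4). If all $s_i$ equal $s$, then $(A_i,B_i+\tau s,C_i-\tau sA_i)$ is the same invertible affine image of $b_i$ for every $i$. In case (U), a change in $\tau$ can then be absorbed into $(b,\boldsymbol\Lambda)$, so $\delta$ is not identifiable.

### 3.2 *The original simulation design*

The consistency experiment in Section 3.2 of ZL uses a common autoregression with $\sigma_{i1}=1$, $\sigma_{i2}=2$, $\delta=1/2$, $\boldsymbol\Lambda=\mathbf I_3/2$ and $T_i=N$. In cases (K) and (D) we have $s_i^2=3$, $\boldsymbol S_2^\circ\to\operatorname{diag}(0,3/2)$ and $\mathcal I\to3$ in probability. Theorem 2(b) gives

$$\sqrt N(\hat\delta-1/2)\xrightarrow{\mathcal D}\mathcal N(0,9/64).$$

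This agrees with the convergence that ZL observed. It also shows that $\sqrt{NT}\,|\hat\delta-\delta|\to\infty$ in probability in that experiment.

## 4. Discussion

The qualitative conclusion of ZL survives under (R1)–(R4): the two-stage method estimates $\delta$ consistently. Its precision, however, is limited by the number of participants. The obstacle is $\boldsymbol S_1^\circ$, a sample covariance between the random effects $\eta_i$ and the vectors $s_i(1,-A_i)$. This term has order $N^{-1/2}$ however long the series are.

We do not claim that (R1)–(R4) are the weakest possible conditions, or that the term $T^{-1}$ is unavoidable. Theorem 2 assumes independent treatments, as the asymptotic calculations of ZL do. A stimulus convolved with a hemodynamic response would require an extension of Lemma 3.

## A Theory and Proof

### A.1 Proof of Lemma 1

*Proof.* Put $s'=\sqrt{1-\delta'^2}\,\sigma_2/\sigma_1$. The likelihood factors into two Gaussian regressions. The first, of $\boldsymbol M$ on $\boldsymbol X$, has coefficient $\boldsymbol\theta_1$ and variance $\sigma_1^2$. The second, of $\boldsymbol R$ on $(\boldsymbol M,\boldsymbol X)$, has coefficients $(B+\tau's',\ \boldsymbol\theta_2-\tau's'\boldsymbol\theta_1)$ and variance $\sigma_1^2s'^2$. For every $\delta'$ these coefficients and variances range freely. Hence the maximum is free of $\delta'$ and is attained by least squares, with $s'=\hat s$. Solving for $B$ and $C$ gives the stated estimates.

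By (3), the lags of $(Z,M,R)$ are an invertible linear transformation of the lags of $(Z,U,V)$. Replacing $\boldsymbol X$ by $\boldsymbol W$ therefore changes neither the residuals nor the coefficients of $Z_t$ and $M_t$. In particular, $\hat A=\pi(\boldsymbol M)=A+\sigma_1\pi(\boldsymbol U)$. Writing $\perp$ for residuals on $\boldsymbol W$, we have

$$\boldsymbol M^\perp=\sigma_1\boldsymbol U^\perp,\qquad\boldsymbol R^\perp=(B+\tau s)\boldsymbol M^\perp+\sigma_1s\boldsymbol V^\perp.$$

Regressing the second vector on the first gives $\tilde B$ and $\hat s$. Finally, $\tilde C=\pi(\boldsymbol R-\tilde B\boldsymbol M)$ gives the remaining formula. □

### A.2 Proof of Lemma 2

*Proof.* Factor the density (2) into that of $A_i$ and the conditional density (4). The two factors have separate parameters. The maximum of the first is finite and free of $h$.

Maximizing the second over $\mu$, and over $\gamma$ in case (U), leaves the residual matrix $\boldsymbol Q(\boldsymbol e-h\boldsymbol x)$. Up to a constant, the log-likelihood at a trial covariance $\boldsymbol\Psi'$ is then

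$$-\tfrac N2\big\{\log\det\boldsymbol\Psi'+\operatorname{tr}(\boldsymbol\Psi'^{-1}\boldsymbol S(h))\big\}.$$

In case (K), $\boldsymbol\Psi'=\boldsymbol\Psi$. The maximizing $\boldsymbol\Psi'$ is the diagonal part of $\boldsymbol S(h)$ in case (D), and $\boldsymbol S(h)$ itself in case (U). Substitution proves the lemma. □

### A.3 Proof of Theorem 1

Let $\boldsymbol Q_*$ project onto the orthogonal complement of $\mathbf 1$, $\hat{\boldsymbol A}$ and the two columns of $\boldsymbol x$. Its rank is at least $N-4$. For all $h$ and all $\boldsymbol S\succeq0$,

$$\boldsymbol S(h)\succeq N^{-1}\boldsymbol e^\top\boldsymbol Q_*\boldsymbol e,\qquad F(\boldsymbol S)\ge c\min\{1,\lambda_{\min}(\boldsymbol S)\}\operatorname{tr}\boldsymbol S.\tag{7}$$

The first inequality holds because $\boldsymbol Q\succeq\boldsymbol Q_*$ and $\boldsymbol Q_*\boldsymbol x=0$. The second is clear in case (K), and otherwise follows from $S_{11}S_{22}\ge\det\boldsymbol S\ge\lambda_{\min}(\boldsymbol S)\operatorname{tr}\boldsymbol S/2$.

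Let $\boldsymbol\eta$ have rows $\eta_i^\top$. By (5), the matrices $\boldsymbol x$, $\boldsymbol Q$, $\boldsymbol Q_*$ and $\boldsymbol e-\boldsymbol\eta$ are functions of the $A_i$ and $\zeta_i$. They are therefore independent of $\boldsymbol\eta$.

*Proof.* We work on the full-rank event, which depends only on treatments and errors. We first check that $\boldsymbol Q\boldsymbol x\ne0$ almost surely. Given the treatments, $\hat s_i>0$ is homogeneous of degree one in $(V_{it})_t$, so its level sets are null. By independence, $\hat{\boldsymbol s}=(\hat s_i)_i$ is almost surely nonconstant. Given the errors as well, $\hat{\boldsymbol A}$ has a density. Hence $\mathbf 1,\hat{\boldsymbol s},\hat{\boldsymbol A}$ are almost surely linearly independent, and $\boldsymbol Q\hat{\boldsymbol s}\ne0$.

Now condition on everything except $\boldsymbol\eta$. Then $\boldsymbol e$ has a density and $\boldsymbol Q_*$ has rank at least two, so $\boldsymbol e^\top\boldsymbol Q_*\boldsymbol e\succ0$ almost surely. By (7), Lemma 2 applies and $f(h)\to\infty$ as $|h|\to\infty$. Thus $f$ has a minimizer and has degree two or four. Its coefficient of $h^4$ does not depend on $\boldsymbol e$. If that coefficient vanishes, the minimizer is unique.

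A quartic with two global minimizers $h_1\ne h_2$ equals $\min f+a(h-h_1)^2(h-h_2)^2$, and so is symmetric about a point. Symmetry is equivalent to $f'(h_*)=0$, where $h_*$ is the root of $f'''$. Since the leading coefficient is fixed, this is a polynomial equation in $\boldsymbol e$.

The equation is not an identity. Give $\boldsymbol e$ the columns $0$ and $\boldsymbol x_{\cdot2}+\boldsymbol z$, with $\boldsymbol z\ne0$ in the range of $\boldsymbol Q_*$. In both (D) and (U) this yields $f(h)=ah^2\{(1-h)^2+a'\}$ with $a,a'>0$. This function has its only real zero at $0$ and is not even, so it has no center of symmetry. The solutions of the equation therefore form a null set, and the minimizer is almost surely unique.

By Lemmas 1 and 2, this minimizer determines both $\hat\delta$ and the maximizer of the profile likelihood. □

### A.4 Proof of Lemma 3

*Proof.* Drop the index $i$. Let $\boldsymbol D=(\boldsymbol W,\boldsymbol U,\boldsymbol V)$, which has $k=3(p+1)$ columns, and let $\boldsymbol u,\boldsymbol v$ collect the innovations at times $t>p$. For a small constant $c_1\in(0,1)$, define

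$$\mathcal G=\{\boldsymbol D^\top\boldsymbol D\succeq c_1n\mathbf I,\ \ \|\boldsymbol u\|^2+\|\boldsymbol v\|^2\le4n\}.$$

**Probability of $\mathcal G$.** The second condition fails with probability at most $(2/\mathrm e)^n$, by the Chernoff bound for $\chi^2_{2n}$.

For the first, (R1) lets us represent $(U_t,V_t)_t$ as $\mathcal N(0,c\mathbf I)$ noise plus an independent Gaussian vector. Condition on the latter, and keep the rows of $\boldsymbol D$ with $t$ divisible by $p+1$. These rows use disjoint times. They are therefore fixed vectors plus i.i.d. centered vectors $Y_j$, whose law does not depend on $i$ and has a finite, nonsingular covariance matrix.

Group the retained rows into blocks of $\ell$. Write a block as $\boldsymbol m+\boldsymbol Y$ with $\boldsymbol m$ fixed, and let $\boldsymbol\Pi$ project onto the column space of $\boldsymbol m$. Then

$$(\boldsymbol m+\boldsymbol Y)^\top(\boldsymbol m+\boldsymbol Y)\succeq\boldsymbol Y^\top\boldsymbol Y-\boldsymbol Y^\top\boldsymbol\Pi\boldsymbol Y,\qquad\mathbb E\operatorname{tr}(\boldsymbol Y^\top\boldsymbol\Pi\boldsymbol Y)\le k\,\mathbb E\|Y_1\|^2.$$

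Apply the law of large numbers to $\boldsymbol Y^\top\boldsymbol Y/\ell$ and Markov's inequality to the trace. For a fixed large $\ell$, the block's Gram matrix is at least $\mathbf I$ with probability at least $1/2$, whatever $\boldsymbol m$ is.

The $L=\lfloor T_i/\{\ell(p+1)\}\rfloor$ blocks are conditionally independent. By Hoeffding's inequality, at least $L/4$ of them succeed, except with probability at most $\exp(-L/8)$. For small enough $c_1$, this gives $\mathbb P(\mathcal G^c)\le K\exp(-cn)$.

**Bounds on $\mathcal G$.** Here $\boldsymbol D$ has full rank, and $n\boldsymbol G$ is a Schur complement of $\boldsymbol D^\top\boldsymbol D$, so $\boldsymbol G\succeq c_1\mathbf I_2$. The differences $\boldsymbol U-\boldsymbol u$ and $\boldsymbol V-\boldsymbol v$ are combinations of lag columns. We may therefore replace $(\boldsymbol U,\boldsymbol V)$ by $(\boldsymbol u,\boldsymbol v)$ in $\zeta$. Put

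$$\boldsymbol G_0=n^{-1}(\boldsymbol u,\boldsymbol v)^\top(\boldsymbol u,\boldsymbol v),\qquad\rho=n^{-1}(\|\boldsymbol P\boldsymbol u\|^2+\|\boldsymbol P\boldsymbol v\|^2).$$

On $\mathcal G$,

$$\pi(\boldsymbol u)^2+\pi(\boldsymbol v)^2\le\rho/c_1,\qquad\|\boldsymbol G-\boldsymbol G_0\|\le\rho\le\operatorname{tr}\boldsymbol G_0\le4,\tag{8}$$

so $\zeta$ is bounded.

**Moments.** The sums $\boldsymbol W^\top\boldsymbol u$ and $\boldsymbol W^\top\boldsymbol v$ have martingale difference terms. Hence

$$\mathbb E(\rho1_{\mathcal G})\le\frac{\mathbb E\|\boldsymbol W^\top\boldsymbol u\|^2+\mathbb E\|\boldsymbol W^\top\boldsymbol v\|^2}{c_1n^2}=\frac{2\,\mathbb E\|\boldsymbol W\|^2}{c_1n^2}\le\frac Kn.$$

Also $\mathbb E\|\boldsymbol G_0-\mathbf I_2\|^2=6/n$. With (8), these bounds give $\mathbb E(\|\zeta\|^21_{\mathcal G})\le K/n$.

Changing the sign of the whole process $(U,V)$ preserves its law and the event $\mathcal G$, and it reverses the signs of $\pi(\boldsymbol u)$ and $\pi(\boldsymbol v)$. These two coordinates of $\zeta1_{\mathcal G}$ thus have mean zero. Finally, $\mathbb E\boldsymbol G_0=\mathbf I_2$, so the Cauchy–Schwarz inequality gives

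$$\|\mathbb E\{(\boldsymbol G-\mathbf I_2)1_{\mathcal G}\}\|\le\mathbb E(\rho1_{\mathcal G})+\{6\,\mathbb P(\mathcal G^c)/n\}^{1/2}\le K/n.\qquad\square$$

### A.5 Proof of Theorem 2

*Proof.* By Lemma 3 and (R3), all the $\mathcal G_i$ occur with probability tending to one. We may therefore replace $\zeta_i$ by $\zeta_i1_{\mathcal G_i}$ in (5).

**Step 1: first-level errors.** The $\zeta_i$ now lie in a fixed compact convex set that contains $0$ and on which $\boldsymbol G\succ0$. If $\chi$ is smooth near this set and $\chi(0)=0$, Taylor's theorem and Lemma 3 give

$$|\mathbb E\chi(\zeta_i)|+\mathbb E\chi(\zeta_i)^2\le K/T.$$

Let $w_i=(\hat A_i,\tilde B_i,\tilde C_i,\hat s_i,\hat s_i\hat A_i)^\top$. Consider $\|w_i-w_i^\circ\|^2$, or any entry of $w_i-w_i^\circ$ or $w_iw_i^\top-w_i^\circ w_i^{\circ\top}$. By (5), each is a fixed finite sum of terms $s_i^j\,m(b_i,\sigma_{i1})\,\chi(\zeta_i)$, where $0\le j\le2$, $m$ is a monomial and $\chi$ is as above.

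Participants are independent, and the Gaussian vector $b_i$ is independent of $\zeta_i$. By (R2), the average of such a term over $i$ has

$$|\text{mean}|\le\frac K{NT}\sum_i(1+\kappa_i^2)\le Kr,\qquad\text{variance}\le\frac K{N^2T}\sum_i(1+\kappa_i^4)\le Kr^2.$$

All these averages are thus $\mathcal O_p(r)$.

The first two sample moments of the $w_i^\circ$ are $\mathcal O_p(1)$ by (R2). Each $\boldsymbol S_j$ is a polynomial in the first two sample moments of the $w_i$, divided in case (U) by the sample variance of the $\hat A_i$. That variance tends to $\Lambda_{11}>0$. Since $\boldsymbol e^\circ=\boldsymbol\eta$, we obtain

$$\boldsymbol S_j^\circ=\mathcal O_p(1),\qquad\boldsymbol S_j-\boldsymbol S_j^\circ=\mathcal O_p(r),\qquad\|\boldsymbol e-\boldsymbol\eta\|^2=o_p(N).\tag{9}$$

**Step 2: second-level errors.** If a projection $\boldsymbol\Pi$ of rank at most four is independent of $\boldsymbol\eta$, then $\mathbb E\|\boldsymbol\Pi\boldsymbol\eta\|^2\le4\operatorname{tr}\boldsymbol\Psi$. With the law of large numbers and (9), this shows that

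$$\boldsymbol S_0^\circ,\quad N^{-1}\boldsymbol\eta^\top\boldsymbol Q_*^\circ\boldsymbol\eta,\quad N^{-1}\boldsymbol e^\top\boldsymbol Q_*\boldsymbol e\quad\text{all equal }\boldsymbol\Psi+o_p(1).\tag{10}$$

Given $\boldsymbol A=(A_i)_i$, the matrix $\boldsymbol S_1^\circ=N^{-1}(\boldsymbol\eta^\top\boldsymbol Q^\circ\boldsymbol x^\circ+\boldsymbol x^{\circ\top}\boldsymbol Q^\circ\boldsymbol\eta)$ is centered Gaussian, and its entries have variance at most $K\operatorname{tr}\boldsymbol S_2^\circ/N$. Computing the variance of its weighted trace as well, we get

$$\boldsymbol S_1^\circ=\mathcal O_p(N^{-1/2}),\qquad\operatorname{tr}(\boldsymbol\Psi^{-1}\boldsymbol S_1^\circ)\mid\boldsymbol A\sim\mathcal N(0,4\mathcal I/N).\tag{11}$$

Next we show that $1/\mathcal I=\mathcal O_p(1)$. Let $\bar s$ and $\varsigma^2$ be the empirical mean and variance of the $s_i$, so that $\bar s^2+\varsigma^2\ge c$ by (R2). In cases (K) and (D), $(\boldsymbol S_2^\circ)_{11}=\varsigma^2$, and the triangle inequality gives

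$$\bar s\,\frac{\|\boldsymbol Q\boldsymbol A\|}{\sqrt N}\le(\boldsymbol S_2^\circ)_{22}^{1/2}+\Big\{\frac1N\sum_i(s_i-\bar s)^2A_i^2\Big\}^{1/2}=(\boldsymbol S_2^\circ)_{22}^{1/2}+\mathcal O_p(\varsigma).$$

Since $\|\boldsymbol Q\boldsymbol A\|^2/N\to\Lambda_{11}$, it follows that $\bar s^2+\varsigma^2\le\mathcal O_p(1)\operatorname{tr}\boldsymbol S_2^\circ$.

In case (U), (R2) and (R4) give $\varsigma\ge c$. The sample covariance of $s_i$ and $A_i$ is $\mathcal N(0,\varsigma^2\Lambda_{11}/N)$, so $(\boldsymbol S_2^\circ)_{11}=\varsigma^2\{1-\mathcal O_p(1/N)\}$. In all cases, $1/\operatorname{tr}\boldsymbol S_2^\circ$ and $1/\mathcal I$ are $\mathcal O_p(1)$.

**Step 3: the minimizers.** By (7) and (10), with probability tending to one, $\boldsymbol S(h)\succeq c\mathbf I_2$ and

$$f(h)\ge c\,(h^2\operatorname{tr}\boldsymbol S_2-h\operatorname{tr}\boldsymbol S_1)\quad\text{for all }h.$$

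The same holds for $\boldsymbol S^\circ$ and $f^\circ$. Since $f(0)$ and $f^\circ(0)$ are $\mathcal O_p(1)$, both polynomials have global minimizers, and all of these lie in an interval $[-H,H]$ with $H=\mathcal O_p(1)$.

In each of the three cases, the gradient of $F$ at $\boldsymbol\Psi$ is $\boldsymbol\Psi^{-1}$, and

$$F(\boldsymbol\Psi+h^2\boldsymbol S_2^\circ)=F(\boldsymbol\Psi)+\mathcal Ih^2+Jh^4,\qquad0\le J=\mathcal O_p(1).\tag{12}$$

By (9)–(11), the coefficients of $f$ and $f^\circ$ differ from those of (12) by $o_p(1)$, and from each other by $\mathcal O_p(r)$. With probability tending to one, both second derivatives are therefore at least $\mathcal I$ on $[-H,H]$. The minimizers $\hat h$ and $h^\circ$ are then unique, and

$$\mathcal I\,|\hat h-h^\circ|\le|f'(h^\circ)-(f^\circ)'(h^\circ)|=\mathcal O_p(r),\qquad\mathcal I\,|h^\circ|\le|(f^\circ)'(0)|.$$

By (10) and (11),

$$(f^\circ)'(0)=-\operatorname{tr}(\boldsymbol\Psi^{-1}\boldsymbol S_1^\circ)+o_p(N^{-1/2}).$$

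Hence $h^\circ=\mathcal O_p(N^{-1/2})$, and $(f^\circ)''=2\mathcal I+o_p(1)$ between $0$ and $h^\circ$. The mean value theorem and (11) now give $\sqrt{N\mathcal I}\,h^\circ\to\mathcal N(0,1)$ in distribution.

Finally, $\hat\delta=\delta(\tau+\hat h)$ and $\delta^\circ=\delta(\tau+h^\circ)$. The function $\delta(\cdot)$ is 1-Lipschitz and has derivative $(1-\delta^2)^{3/2}$ at $\tau$. This proves (6), and (a)–(c) follow from the definition of $r$. □

### A.6 Proof of Theorem 3

We use two standard facts about the Kullback–Leibler divergence. It cannot increase when the same random transformation is applied to both distributions. It also bounds total variation through Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ (Tsybakov, 2009, Lemma 2.5).

*Proof.* By (3), the data are generated from the triples $(A_i,\ B_i+\tau s_i,\ C_i-\tau s_iA_i)$ by a mechanism that does not involve $\tau$. Given $A_i$, the last two coordinates are normal with covariance $\boldsymbol\Psi$. Replacing $\tau$ by $\tau+h$ shifts their mean by $hs_i(1,-A_i)$. Therefore

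$$\mathrm{KL}(\mathbb P_\tau,\mathbb P_{\tau+h})\le\frac{h^2}2\sum_is_i^2\,\mathbb E\{(1,-A_i)\boldsymbol\Psi^{-1}(1,-A_i)^\top\}=Kh^2\sum_is_i^2.$$

Choose $h=cd_N\le1$ with $c$ small enough that the right side is at most $1/2$. Then $\mathrm{TV}(\mathbb P_\tau,\mathbb P_{\tau+h})\le1/2$. Put

$$q_N(\tau)=\mathbb P_\tau\big(|\check\delta_N-\delta(\tau)|\ge h/24\big).$$

The derivative of $\delta(\cdot)$ exceeds $1/12$ on $[0,2]$. For $\tau\in[0,1]$, an estimate thus cannot be within $h/24$ of both $\delta(\tau)$ and $\delta(\tau+h)$. It follows that

$$q_N(\tau)+q_N(\tau+h)\ge1-\mathrm{TV}(\mathbb P_\tau,\mathbb P_{\tau+h})\ge1/2.$$

Integrating over $[0,1]$ gives $\int_0^2q_N\ge1/4$. Fatou's lemma applied to $1-q_N$ gives $\int_0^2\limsup_Nq_N\ge1/4$. Hence $\limsup_Nq_N(\tau)\ge1/8$ for some $\tau\in[0,2]$, which is the claim with $c_0=c/24$. □

## References

Bahadur, R. R. (1964). On Fisher's bound for asymptotic variances. *Annals of Mathematical Statistics* **35**, 1545–1552.

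Fernández-Val, I. and Lee, J. (2013). Panel data models with nonadditive unobserved heterogeneity: Estimation and inference. *Quantitative Economics* **4**, 453–481. arXiv:1206.2966.

Imai, K., Keele, L., and Yamamoto, T. (2010). Identification, inference and sensitivity analysis for causal mediation effects. *Statistical Science* **25**, 51–71.

Kakwani, N. C. (1967). The unbiasedness of Zellner's seemingly unrelated regression equations estimators. *Journal of the American Statistical Association* **62**, 141–142.

Klein, R. and Vella, F. (2010). Estimating a class of triangular simultaneous equations models without exclusion restrictions. *Journal of Econometrics* **154**, 154–164.

Reardon, S. F. and Raudenbush, S. W. (2013). Under what assumptions do site-by-treatment instruments identify average causal effects? *Sociological Methods & Research* **42**, 143–163.

Simchowitz, M., Mania, H., Tu, S., Jordan, M. I., and Recht, B. (2018). Learning without mixing: Towards a sharp analysis of linear system identification. arXiv:1802.08334.

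Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. New York: Springer.

Zhao, Y. and Luo, X. (2014). Estimating causal mediation effects under correlated errors. arXiv:1410.7217.

Zhao, Y. and Luo, X. (2017). Granger mediation analysis of multiple time series with an application to fMRI. arXiv:1709.05328.
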